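# Contiguity of the LASSO Solution under Two Matching Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the LASSO with a fixed penalty and an $m\times n$ matrix $A$, where $m/n\to\delta>0$ and $\sqrt m A$ has i.i.d. sub-Gaussian entries of mean zero and variance one. The signal and the noise have nondegenerate limiting empirical laws, and the noise has no large entries. We prove that a property of the signed support holds with probability tending to one for $A$ if and only if it does for a Gaussian matrix. The entries may be skewed or discrete. If they have a density of bounded variation, the same is true of the entire solution. For general entries, typical properties of the Gaussian solution transfer up to an error $\exp(-n^c)$. Moreover, two entry laws with the same third moment give signed supports that are asymptotically equal in total variation. These results follow from a theorem on general convex-concave saddle problems, which requires delocalization only of the Gaussian solution.

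## 1 Statement of the Results

Given $y=Ax_0+w$ with $A\in\mathbb R^{m\times n}$, let

$$\hat x\in\arg\min_x\Big\{\tfrac12|y-Ax|^2+\lambda\|x\|_1\Big\},\qquad r=y-A\hat x,\qquad O(A)=(\hat x,\,r,\,A^Tr).\tag{1}$$

Nguyen [Ngu17] showed that the normalized minimum in (1) has the same limit for a wide class of i.i.d. matrices as for the matrix $G$ with i.i.d. $\mathsf N(0,1/m)$ entries. We ask whether everything that is typical for $O(G)$ is typical for $O(A)$. Two sequences of laws are *mutually contiguous* if the same sequences of events have probability tending to zero under both.

**Theorem 1.** *Assume the following.*

- *$m/n\to\delta\in(0,\infty)$, and $\lambda>0$ is fixed.*
- *The empirical law of the deterministic vector $x_0$ converges, weakly and in second moment, to that of $X_0$, where $\mathbb P(X_0\ne0)>0$.*
- *The empirical law of the deterministic vector $w$ converges in the same sense to that of $W$, where $\mathbb EW^2=\sigma^2>0$. Also $\|w\|_4^4=O(m)$ and $\|w\|_\infty\le n^{o(1)}$.*
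- *The entries of $\sqrt mA$ are i.i.d. copies of a fixed sub-Gaussian $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. The matrix $A'$ is built in the same way from another such variable $\xi'$.*

*Then the minimizer is unique with probability tending to one, and the following hold with an absolute constant $c_*>0$.*

*(a) The laws of $\operatorname{sign}\hat x(A)$ and $\operatorname{sign}\hat x(G)$ on $\{-1,0,1\}^n$ are mutually contiguous.*

*(b) For any Borel sets $\mathcal B_n$ with $\mathbb P(O(G)\in\mathcal B_n)\to1$, we have $\mathbb P\big(\operatorname{dist}(O(A),\mathcal B_n)\le e^{-n^{c_*}}\big)\to1$. If $\xi$ has a density of bounded variation, the laws of $O(A)$ and $O(G)$ are mutually contiguous.*

*(c) If $\mathbb E\xi^3=\mathbb E\xi'^3$, there is a coupling under which, with probability tending to one, $\operatorname{sign}\hat x(A)=\operatorname{sign}\hat x(A')$ and $|O(A)-O(A')|\le e^{-n^{c_*}}$. If in addition both laws have densities of bounded variation, then $d_{TV}(O(A),O(A'))\to0$.*

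*(d) Suppose that both laws have densities of bounded variation, that $\mathbb EW^3\neq0$, and that the fraction of zero entries of $x_0$ tends to $\mathbb P(X_0=0)>0$. If $\mathbb E\xi^3\ne\mathbb E\xi'^3$, then $\liminf d_{TV}(O(A),O(A'))>0$.*

For example, a $\pm1$ design and a Gaussian design can be coupled so that they select exactly the same variables with probability tending to one. Some error in (b) is unavoidable, since $O(A)$ takes finitely many values when $\xi$ does.

Theorem 1 is an instance of a general result. Let $N=m+n$, and let $\mathcal T$ be a maximal monotone operator on $\mathbb R^n\times\mathbb R^m$. For $X\in\mathbb R^{m\times n}$, consider

$$(-X^Tv,\;Xu)\in\mathcal T(u,v).\tag{2}$$

When $\mathcal T=\partial f\times\partial g$ with $f,g$ closed, proper and convex, (2) describes the saddle points of $v^TXu+f(u)-g(v)$. Put $\mathrm{Sol}(X)=(u,v,Xu,X^Tv)$, or $\mathrm{Sol}(X)=\infty$ if there is no solution.

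Let $K=N^{a_0}$, where $a_0>0$ is a small absolute constant, and let $\varepsilon=e^{-K}$. Fix a constant $B$. For nonzero $u,v$, write $\bar u=u/|u|$ and $\bar v=v/|v|$.

- The solution is *delocalized* if each of $\sqrt N\bar u,\ \sqrt N\bar v,\ X\bar u,\ X^T\bar v$ has $\ell_\infty$ norm less than $K$ and $\ell_4$ norm less than $BN^{1/4}$.
- It is *nonresonant* if $\sum_i(1-\cos\theta x_i)>K^{-1}\min(\theta^2,N)$ for $x\in\{\bar u,\bar v\}$ and all $1\le\theta\le e^{5K}$. For $0<\theta<1$ this inequality is automatic.

Let $X$ have i.i.d. entries distributed as $\xi$, let $X_G$ be an independent standard Gaussian matrix, and put $X^\varepsilon=\sqrt{1-\varepsilon^2}X+\varepsilon X_G$.

**Theorem 2.** *Let $\mathcal T=\mathcal T_N$ be such that (2) has at most one solution for Lebesgue-almost every matrix. Assume that $\mathrm{Sol}(X_G)$ is delocalized with probability $1-O(N^{-p})$ for every $p$. Let $\xi$ be a fixed sub-Gaussian variable with mean zero and variance one. If $\xi$ has no density, assume also that $\mathrm{Sol}(X_G)$ is nonresonant with probability tending to one.*

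*Then the laws of $\mathrm{Sol}(X^\varepsilon)$ and $\mathrm{Sol}(X_G)$ are mutually contiguous. If $\xi'$ satisfies the same assumptions and $\mathbb E\xi^3=\mathbb E\xi'^3$, then $d_{TV}(\mathrm{Sol}(X^\varepsilon),\mathrm{Sol}(X'^\varepsilon))\to0$. For a law with a density of bounded variation, $X^\varepsilon$ may be replaced by $X$.*

The closest earlier work is by Han and Shen [HS23]. Their Question 1 asks whether every property that is typical for a regularized estimator under a Gaussian design stays typical when two moments match. They prove this for properties detected by a macroscopic gap in the cost, given $\ell_\infty$ bounds under both designs. Theorem 1(b) answers the question for the LASSO with i.i.d. sub-Gaussian entries, with no condition on the property.

Universality of costs, risks, thresholds and empirical laws is studied in [KM11, BLM15, MN17, PH17, OT18, MS22, ZLTL26], and entrywise universality in [Han24]. These works do not compare the laws of whole solutions.

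Several of our tools have precedents. Densities of solutions of convex programs appear in [TPM+16], and Kac–Rice formulas for Gaussian empirical risks in [AMS25]. Our Fourier integral resembles those used to count matrices with given margins [BH12, IM18]. Nonresonance is a variant of the least common denominator of [RV08], and the leave-out arguments follow the tradition of [EK18, HS23].

Section 2 proves a local limit theorem, from which Section 3 derives Theorem 2. Section 4 treats the LASSO.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated bilinear form, and $Q_x$ for the projection onto $x^\perp$. Products and powers of vectors are entrywise, and $\circ$ is the entrywise product of matrices. A position $(i,j)$ is denoted by $e$. A *matching* is a set of positions in distinct rows and distinct columns. The standard normal density is $\varphi$.

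An event is *overwhelming* if it fails with probability $O(N^{-p})$ for every $p$. Constants $C,c>0$ do not depend on $N$, which is always large. The symbol $\tilde O(x)$ denotes a quantity bounded by $CK^{C'}|x|$ with $C'$ absolute. We take $a_0$ so small that each of the finitely many factors $\tilde O(1)$ below is at most $N^{0.001}$.

### 1.2 The Gaussian Case

The following is known. It combines state evolution [BM11] with the convergence of message passing to the LASSO [BM12, Theorem 1.8 and Section 4], whose residual variable converges to $r/\gamma$.

**Theorem 3.** *In the setting of Theorem 1, take $A=G$, and let $Z\sim\mathsf N(0,1)$ be independent of $X_0$ and $W$. There are $\tau>\sigma$ and $\theta_*>0$ with*
$$\gamma:=\lambda/\theta_*=1-\delta^{-1}\mathbb P(|X_0+\tau Z|\ge\theta_*)$$
*such that, in probability, the empirical laws of $(\hat x+G^Tr/\gamma,\,x_0)$ and $(r/\gamma,\,w)$ converge, weakly and in second moments, to the laws of $(X_0+\tau Z,\,X_0)$ and $(W+\sqrt{\tau^2-\sigma^2}Z,\,W)$.*

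By optimality, $\hat x$ is the soft thresholding of $\hat x+G^Tr/\gamma$ at level $\theta_*$.

## 2 A Weighted Local Limit Theorem

Fix unit vectors $u,v$, and let $V=\{v\alpha^T+\beta u^T\}$. This space has dimension $N-1$, and the projection onto $V^\perp$ is $X\mapsto Q_vXQ_u$. The pair $(\alpha,\beta)$ is determined up to a *shift* $(\alpha+su,\beta-sv)$. The *canonical* representation has $\beta\perp v$, and its squared Frobenius norm is then $|\alpha|^2+|\beta|^2$. Fix $Y\in V$ such that $(u,v,Yu,Y^Tv)$ is delocalized.

A real polynomial $\Psi$ on $\mathbb R^{m\times n}$ is *admissible* if $\Psi\ge0$ and $s\mapsto\Psi(X+sR)$ has degree at most two for every $X$ and every rank-one $R$.

A continuous function $\rho:\mathbb R\to\mathbb C$ with Gaussian decay is *regular* if it satisfies two conditions.

**(R1)** On $|z|\le c$, the function $\Lambda(z)=\log\int e^{zx}\rho(x)dx$ is analytic, bounded by $C$, and equal to $z^2/2+\kappa_3z^3/6+\kappa_4z^4/24+O(z^5)$.

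**(R2)** For real $|y|\le c$, real $t$ and $k=0,1,2$,
$$\Big|\int x^ke^{(y+\mathrm it)x}\rho(x)dx\Big|\le C^k\exp\big(y^2/2+C|y|^3-c\psi(t)-c\varepsilon^2t^2\big).$$

Here either $\psi(t)=\min(1,t^2)$ (*type I*), or $\psi(t)=\mathbb E(1-\cos\Delta t)$ for a random variable with $c\le|\Delta|\le C$ (*type II*). In type II we assume that $u,v$ are nonresonant.

In both types $\sqrt\psi$ is subadditive, $\psi(t)\le C\min(1,t^2)$, and

$$\sum_i\psi(\theta x_i)\ge\min(\theta^2,N)/\tilde O(1)\qquad(x\in\{u,v\},\ |\theta|\le ce^{5K}).\tag{3}$$

In type I, (3) holds for all $\theta$, because $\min(1,\theta^2x_i^2)\ge x_i^2\min(\theta^2,N/K^2)$.

For a strictly positive admissible $\Psi$, put
$$\mathcal K_\rho=\int_{V^\perp}\Psi(Y+X)\prod_e\rho(Y_e+X_e)\,dX.$$

**Proposition 4.** *There is an entire function of $\kappa=(\kappa_3,\kappa_4)$, depending measurably on $(u,v,Y,\Psi)$ and not on $\rho$, of the form*
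$$F(\kappa)=\sum_{E\text{ matching}}\pi_E(\kappa_3)\exp\big(\kappa_3S_E+\kappa_4T_E+\kappa_3^2U_E\big),$$
*with the following properties. The polynomials $\pi_E$ are nonnegative on $\mathbb R$, and $\sum_E\pi_E(0)=1$. The numbers $S_E,T_E,U_E$ are real, and $|T_E|,|U_E|\le C$. With $\mathcal Z(s)=\sum_E\pi_E(0)e^{sS_E}$:*

*(i) $|F(\kappa)|\le C\mathcal Z(\operatorname{Re}\kappa_3)$ on bounded subsets of $\mathbb C^2$, and $F(\kappa)\ge c\mathcal Z(\kappa_3)$ on bounded subsets of $\mathbb R^2$.*

*(ii) For regular $\rho$, we have $\mathcal K_\rho/\mathcal K_\varphi=F(\kappa)+o(1)\big(1+\mathcal Z(\operatorname{Re}\kappa_3)\big)$. The term $o(1)$ is uniform given $B$ and the constants in (R1) and (R2).*

We need two lemmas. For a polynomial $P$ of degree at most two in each entry, put $P_E=\prod_{e\in E}(\frac12\partial_e^2)P$ and $P^\nu=P(\cdot+\nu)$. Integrating $P$ against a product of complex measures of mass one, with means $\mu_e$ and variances $s_e$, gives

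$$\sum_Es^EP_E(\mu),\qquad s^E=\prod_{e\in E}s_e.\tag{4}$$

For weights $s_e\in[\frac12,2]$, let $\|P\|_s=\sum_Es^E|P_E(0)|$.

Let $\Phi$ be admissible. Its real translates are admissible, and so is $\partial_R^2\Phi$ for rank-one $R$, since a nonnegative quadratic has a nonnegative leading coefficient. Thus $\Phi_E\ge0$, and $\|\Phi\|_s=\mathbb E\Phi(\Gamma)$, where $\Gamma$ has independent $\mathsf N(0,s_e)$ entries. Also, $\Phi$ has total degree at most two in each row and each column, so $\Phi_E=0$ unless $E$ is a matching.

For a complex matrix $\nu$, let $|\nu|_*$ be the infimum of $\sum|c_l|$ over all decompositions $\nu=\sum c_lR_l$ with complex $c_l$ and real rank-one $R_l$ of norm one.

**Lemma 5.** *Let $\Phi$ be admissible, and let all rank-one matrices be real.*

*(a) For $k\ge0$ and unit rank-one $R_1,\dots,R_k$,*
$$\|\partial_{R_1}\cdots\partial_{R_k}\Phi^\nu\|_s\le C(Ck)^{k/2}e^{C|\nu|_*^2}\|\Phi\|_s.$$

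*(b) For rank-one $R$, complex $|z|\le C$ and $h\ge1$,*
$$\|\Phi^{\nu+zR}-\Phi^\nu\|_s\le Ce^{C|\nu|_*^2}\big(h^{-1}\|\Phi\|_s+h\|\partial_R^2\Phi\|_s\big).$$

*(c) For independent random vectors $x,y$,*
$$\mathbb E\|\partial^2_{xy^T}\Phi\|_s\le4\,\mathbb E|x|^2\,\|\mathbb Eyy^T\|_{op}\|\Phi\|_s.$$
*The same holds with the roles of $x$ and $y$ exchanged.*

*Proof.* (a) First let $\nu$ be real, with nuclear norm at most $a$. A Gaussian change of measure gives
$$\mathbb E\Phi(\Gamma+\nu)\le\mathbb E\big[\Phi(\Gamma)e^{\sum_e\nu_e\Gamma_e/s_e}\big].$$
The right side is convex in $\nu$, so on the nuclear ball it is largest at some $\nu=aR$ with $R$ of rank one. There it is at most $e^{a^2}\mathbb E\Phi(\Gamma+aR)$.

Write $\Gamma$ as a normal multiple of $R$ plus an independent matrix. Every nonnegative quadratic $q$ satisfies $\mathbb Eq(Z+b)\le(1+|b|+b^2)\mathbb Eq(Z)$. Hence $\|\Phi^\nu\|_s\le Ce^{Ca^2}\|\Phi\|_s$.

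Central differences are exact for quadratics, so
$$\partial_{R_1}\cdots\partial_{R_k}\Phi=(2h)^{-k}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,\Phi^{h\sum_l\epsilon_lR_l}.$$
Taking $h=k^{-1/2}$ proves (a) for $\nu=0$. For general $\nu$, sum the Taylor series in $\nu$, using $(k+l)^{k+l}\le2^{k+l}k^kl^l$ and $\sum_la^l/\sqrt{l!}\le\sqrt2e^{a^2}$.

(b) The difference equals $z\partial_R\Phi^\nu+\frac{z^2}2\partial_R^2\Phi^\nu$. Moreover $2h\partial_R\Phi=\Phi^{hR}-\Phi^{-hR}$, and these two admissible polynomials have sum $2\Phi+h^2\partial_R^2\Phi$. Apply (a) with $k=0$ to each of them and to $\partial_R^2\Phi$.

(c) Fix a unit $x$. The function $y\mapsto\Phi(X+xy^T)$ is a nonnegative quadratic. Its quadratic part $y^TH(X)y$ is positive semidefinite, and $H(X+xy'^T)=H(X)$ for all $y'$. Since $s_e\ge\frac12$, we can write $\Gamma=\Gamma'+xg^T/\sqrt2$ with $g$ standard normal and independent of $\Gamma'$. Therefore $\|\Phi\|_s\ge\frac12\mathbb E\operatorname{tr}H(\Gamma)$, while $\|\partial^2_{xy^T}\Phi\|_s=2y^T\mathbb EH(\Gamma)y$. Average over $y$, and then over $x$. □

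The second lemma excludes large frequencies at which the characteristic function fails to decay.

**Lemma 6.** *If $t\in V$, $|t|\le e^{2K}$ and $\sum_e\psi(t_e)\le NK^2$, then $t$ has a representation with*
$$\sum_j\min(\alpha_j^2,N)+\sum_i\min(\beta_i^2,N)=\tilde O(N).$$

*Proof.* It suffices to bound the first sum and, in type II, to have $\|\beta\|_\infty\le e^{4K}$. Indeed, then $\sum_j\psi(v_i\alpha_j)=\tilde O(1)$ for every $i$. Subadditivity and (3) give $\min(\beta_i^2,N)\le\tilde O(1)(1+\sum_j\psi(t_{ij}))$, which we sum over $i$.

In type I, at least $N/(2K^2)$ rows have $|v_i|\ge1/(2\sqrt N)$, and one of them has $\sum_j\psi(t_{ij})\le2K^4$. Use the representation with $\beta_i=0$ in that row.

In type II, after multiplying $t$ by a suitable value of $\Delta$, we may assume that $\sum_e(1-\cos t_e)\le NK^2$ and $|t|\le Ce^{2K}$. Take the canonical representation. The function $[x]=(\sum_j(1-\cos x_j))^{1/2}$ is even, subadditive and at most $|x|$. Call row $i$ *good* if $[v_i\alpha+\beta_iu]\le K^3$. At most $N/K^4$ rows are not good, so
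$$\sum_{i\text{ good}}(1-\cos\theta v_i)\ge\min(\theta^2,N)/(2K)\qquad(|\theta|\le e^{5K}).$$

Consider a random walk of $\lceil K^3\rceil$ steps. Each step takes each of the values $\pm v_i$, $i$ good, with probability $1/(4N)$, and is zero otherwise. The characteristic function of the endpoint is nonnegative. It is at least $\frac12$ for $|\theta|\le1$, and at most $e^{-K^2/4}$ for $\sqrt N\le|\theta|\le e^{5K}$.

Add an independent $\mathsf N(0,e^{-8K})$ variable to the endpoint, and put $\ell=N^{-1/2}$. By Fourier inversion, the resulting density is at least $c$ on $[0,\ell]$. Hence every $s\in[0,\ell]$ is within $e^{-3K}$ of a possible endpoint. Adding up the corresponding rows, with signs, produces a number $b(s)$ such that
$$|b(s)|\le e^{3K},\qquad[s\alpha+b(s)u]=\tilde O(1).$$

Nonresonance of $u$ now gives $|b(s+s')-b(s)-b(s')|\le D=\tilde O(1)$ whenever $s,s'\ge0$ and $s+s'\le\ell$. We use Hyers' stability argument [Hye41]. The bounded function $d(s)=b(s)-sb(\ell)/\ell$ satisfies
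$$|d(s)|\le\tfrac12(\sup|d|+D)\quad(s\le\ell/2),\qquad|d(s)|\le|d(\ell-s)|+D.$$
Thus $\sup|d|\le3D$. The shifted vector $\alpha^*=\alpha+(b(\ell)/\ell)u$ therefore satisfies $[s\alpha^*]=\tilde O(1)$ for all $s\in[0,\ell]$. Averaging $[s\alpha^*]^2$ over $s$ gives $\sum_j\min(1,\ell^2\alpha_j^{*2})=\tilde O(1)$. The shift is at most $\sqrt Ne^{3K}$, so the bound on $\beta$ holds too. □

*Proof of Proposition 4.* The polynomial $\Phi(X)=\Psi(Y+Q_vXQ_u)$ is admissible and invariant under translation by $V+\mathrm iV$. Normalize it so that $\mathbb E\Phi(X_G)=1$. For $t\in V$, put
$$\zeta=Y+\mathrm it,\qquad\mathcal L(\zeta)=\int\Phi(X)e^{\langle\zeta,X\rangle}\prod_e\rho(X_e)\,dX.$$
Fourier inversion on $V$ gives

$$\mathcal K_\rho/\mathcal K_\varphi=\mathbb E\big[e^{-\langle\zeta,\zeta\rangle/2}\mathcal L(\zeta)\big],\tag{5}$$

where $t$ is standard Gaussian on $V$. Absolute convergence is shown in Step 4.

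**Step 1: the main region.** Use canonical coordinates $(\alpha,\beta)$ for $t$, and put $L=N^{0.3}$. Let
$$\Omega=\{\|\alpha\|_\infty,\|\beta\|_\infty\le2L,\ |t|\le N^{0.51}\},\qquad M=1+N^{-1/4}(\|\alpha\|_4+\|\beta\|_4).$$
The set $\Omega$ is convex and overwhelming. Write $\mathbb E_\Omega$ for expectation conditioned on it.

The function $M$ has bounded mean and Lipschitz constant $CN^{-1/4}$, and $M^2\le CN^{0.31}$ on $\Omega$. By Gaussian concentration, $M\le C$ with probability tending to one, and

$$\mathbb E_\Omega e^{pM^4}\le C_p\quad\text{for every fixed }p.\tag{6}$$

Write $Y=vb^T+au^T$ canonically. Then $a$ and $b$ have $\ell_\infty$ norm $O(K)$ and $\ell_4$ norm $O(N^{1/4})$. So $\zeta$ is a sum of four terms $xy^T$ or $\mathrm ixy^T$ with $\|x\|_4\|y\|_4\le CM$. In particular,
$$\sum_e|\zeta_e|^4\le CM^4,\qquad\sum_{e\in E}|\zeta_e|^2\le CM^2\quad\text{for every matching }E.$$
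On $\Omega$ these terms also satisfy $\|x\|_\infty\|y\|_\infty=\tilde O(N^{-0.2})$. Expanding entrywise powers, we find that $\mu=\Lambda'(\zeta)-\zeta$ obeys

$$|\mu|_*\le CM^2,\qquad|\mu-\tfrac{\kappa_3}2\zeta^{\circ2}|_*\le M^2N^{-0.1}.\tag{7}$$

By (4) and the invariance of $\Phi$, the integrand in (5) equals $\sum_Ee^{H_E}\Phi_E(\mu)$ on $\Omega$, where
$$H_E=\sum_e\big(\Lambda(\zeta_e)-\zeta_e^2/2\big)+\sum_{e\in E}\log\Lambda''(\zeta_e).$$

**Step 2: the exponent.** Define the polynomials
$$C_E=\tfrac16\sum_e\zeta_e^3+\sum_{e\in E}\zeta_e,\qquad P_E=\tfrac12\sum_{e\in E}\zeta_e^2,\qquad D_E=\tfrac1{24}\sum_e\zeta_e^4+P_E,$$
and set
$$S_E=\mathbb EC_E,\qquad T_E=\mathbb ED_E,\qquad U_E=\tfrac12\mathbb E(C_E-S_E)^2-\mathbb EP_E.$$
These numbers are real by the symmetry $t\mapsto-t$. On $\Omega$,
$$H_E=\kappa_3C_E+\kappa_4D_E-\kappa_3^2P_E+O(M^4\max_e|\zeta_e|),$$
and every fixed moment of $\max_e|\zeta_e|$ tends to zero.

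A matrix supported on a matching, with entries bounded by $h$, has operator norm at most $h$. Its projection onto $V$ thus has norm at most $\sqrt2h$. Consequently, for derivatives in $t\in V$,
$$|\nabla C_E|\le CM^2,\qquad\|\nabla^2C_E\|_{op}\le C\max_e|\zeta_e|,\qquad|\nabla D_E|+|\nabla P_E|\le CM^2\max_e|\zeta_e|,$$
and $|\nabla H_E|\le CM^2$ on $\Omega$. By the Poincaré inequality, $T_E$ and $U_E$ are bounded, and $D_E$ and $P_E$ have variance $o(1)$.

We use two known inequalities. First, a real function $f$ of a standard Gaussian vector is within total variation distance
$$2\sqrt5\,(\mathbb E|\nabla f|^4)^{1/4}(\mathbb E\|\nabla^2f\|_{op}^4)^{1/4}/\operatorname{Var}f$$
of the normal law with the same mean and variance [Cha09]. Applied to linear combinations, this shows that the real and imaginary parts of $C_E-S_E$ are asymptotically jointly normal, possibly degenerate.

Second, $\mathbb E_\Omega e^{f-\mathbb E_\Omega f}\le\mathbb E_\Omega e^{|\nabla f|^2}$. This follows from the logarithmic Sobolev inequality [BG99], which a Gaussian conditioned on a convex set satisfies. Together with (6), it shows that $w_E=|e^{H_E-\kappa_3S_E}|$ satisfies $\mathbb E_\Omega w_E^p\le C_p$.

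Hence, uniformly in $E$,

$$\mathbb E_\Omega e^{H_E-\kappa_3S_E}=\exp(\kappa_4T_E+\kappa_3^2U_E)+o(1).\tag{8}$$

**Step 3: the polynomial factor.** The matrix $\bar\mu=\frac12\mathbb E\zeta^{\circ2}$ is real, and $|\bar\mu|_*\le C$. Define $\pi_E(\kappa_3)=\Phi_E(\kappa_3\bar\mu)$ and $s_e=\exp(Y_e\operatorname{Re}\kappa_3)$. Since $S_E=S_\emptyset+\sum_{e\in E}Y_e$,
$$\mathcal Z(\operatorname{Re}\kappa_3)=|e^{\kappa_3S_\emptyset}|\,\|\Phi\|_s.$$
Lemma 5(a) gives the upper bound in (i). Applied to $\Phi^{\kappa_3\bar\mu}$ with the opposite translation, it gives the lower bound.

Put $\delta_E=|\Phi_E(\mu)-\Phi_E(\kappa_3\bar\mu)|$. We claim that

$$\mathbb E_\Omega\sum_Es^E\delta_E=o(\|\Phi\|_s).\tag{9}$$

Let $g\sim\mathsf N(0,1)$ be independent of $t$. Then $\alpha$ and $\tilde\beta=\beta+gv$ are independent standard normal vectors. By (6), (7) and Lemma 5(a), we may restrict to the event where $M\le C$ and $|g|\le N^{0.1}$.

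On this event, replacing $\beta$ by $\tilde\beta$ changes $\zeta^{\circ2}$ and its mean by $o(1)$ in $|\cdot|_*$. Thus $\mu-\kappa_3\bar\mu$ is, up to an error $o(1)$ in this norm, a combination with bounded coefficients of the seven matrices
$$v^2(b\alpha)^T,\ \ (av)(u\alpha)^T,\ \ (v\tilde\beta)(bu)^T,\ \ (a\tilde\beta)(u^2)^T,\ \ v^2(\alpha^2-1)^T,\ \ (v\tilde\beta)(u\alpha)^T,\ \ (\tilde\beta^2-1)(u^2)^T.$$
Each such matrix $R$ has bounded norm on the event. By Lemma 5(c), it satisfies $\mathbb E\|\partial_R^2\Phi\|_s=\tilde O(1/N)\|\Phi\|_s$. Add the seven matrices one at a time, using Lemma 5(b) with $h=\sqrt N$, and remove the error by Lemma 5(a) with $k=1$. This proves (9).

Next, $s^Ew_E^2$ equals $\prod_{e\in E}|\Lambda''(\zeta_e)|^2/s_e$ times a factor independent of $E$. Lemma 5(a), with these new weights, gives
$$\mathbb E_\Omega\sum_Es^Ew_E^2\delta_E\le C\sum_Es^E\Phi_E(0)\,\mathbb E_\Omega\big[e^{CM^4}w_E^2\big]\le C\|\Phi\|_s.$$
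By (9) and Cauchy–Schwarz, $\mathbb E_\Omega\sum_Es^Ew_E\delta_E=o(\|\Phi\|_s)$. In view of (8), the contribution of $\Omega$ to (5) is $F(\kappa)+o(\mathcal Z(\operatorname{Re}\kappa_3))$.

**Step 4: the other frequencies.** It remains to prove that

$$(2\pi)^{-(N-1)/2}\int_{V\setminus\Omega}e^{-|Y|^2/2}|\mathcal L(Y+\mathrm it)|\,dt=o(1).\tag{10}$$

Let $t=v\alpha^T+\beta u^T$ be any representation. Let $I\subset[m]$ and $J\subset[n]$ be such that all coordinates of $\beta$ outside $I$ and of $\alpha$ outside $J$ are at most $2L$ in absolute value. Put $q=|I|+|J|$. A prime denotes setting the coordinates in $I$ or $J$ to zero. Call the positions in $I^c\times J^c$ *inner*, and the others *outer*. The matrix $\zeta'=Y+\mathrm i(v\alpha'^T+\beta'u^T)$ is entrywise $o(1)$ and agrees with $\zeta$ at inner positions.

Expand $\Phi(X)=\Phi(X-\zeta')$ in the outer variables $X_e-\zeta'_e$. There are at most $(N^2+1)^{2q}$ monomials, each of degree at most $2q$. Integrate the outer variables using (R2), and the inner ones using (4) and Lemma 5(a). With $\tilde\psi(t)=\psi(t)+\varepsilon^2t^2$, this gives

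$$e^{-|Y|^2/2}|\mathcal L(\zeta)|\le CN^{Cq}\exp\Big(-\tfrac12\sum_{\rm inner}t_e^2-c\sum_{\rm outer}\tilde\psi(t_e)+\mathrm{Err}\Big).\tag{11}$$

Here
$$\mathrm{Err}=C\Big(\sum_e|Y_e|^3+\sum_{\rm inner}|\zeta_e|^3+\max_E\sum_{e\in E}|\zeta'_e|+|\mu'|_*^2\Big),$$
and $\mu'$ is $\Lambda'(\zeta)-\zeta$ restricted to the inner positions. The maximum arises from $\|\Phi\|_s\le\max_Es^E$. As in (7), $|\mu'|_*^2\le C+C(\|\alpha'\|_4^4+\|\beta'\|_4^4)/N$. Therefore
$$\mathrm{Err}\le\tilde O(N^{-1/2})\big(N+\|\alpha'\|_3^3+\|\beta'\|_3^3\big).$$

On the region $\sum_e\tilde\psi(t_e)\ge NK^2$, use (11) with $I=[m]$ and $J=[n]$. This region contributes at most $N^{CN}e^{-cNK^2/2}(C/\varepsilon)^N=o(1)$.

Everywhere else $|t|\le e^{2K}$, and Lemma 6 applies. In its representation, let $I$ and $J$ index the coordinates exceeding $L$ in absolute value. Then $q=\tilde O(N^{0.4})$ and $|\alpha'|^2+|\beta'|^2=\tilde O(N)$. A shift of size $\tilde O(\sqrt N)$ makes $\langle\beta',v\rangle=0$ and moves each coordinate by $\tilde O(1)$. If $q=0$, this shows that $t\in\Omega$. So $q\ge1$ in (10).

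After any further shift by $s\in[0,1]$, the following all hold:

- the coordinates outside $I$ and $J$ are at most $2L$ in absolute value, and those in $I$ and $J$ are at least $L/2$;
- $|\alpha'|^2+|\beta'|^2=\tilde O(N)$ and $|\langle\beta',v\rangle|\le1$.

For each $(I,J)$, the integral over $t$ is therefore at most a constant times the integral over all $(\alpha,\beta)\in\mathbb R^N$ with these properties. On that set,
$$\sum_{\rm inner}t_e^2=|v'|^2|\alpha'|^2+|u'|^2|\beta'|^2+2\langle\alpha',u\rangle\langle\beta',v\rangle\ge|\alpha'|^2+|\beta'|^2-\tilde O(\sqrt N).$$
For $j\in J$, subadditivity gives
$$\sum_{i\notin I}\tilde\psi(t_{ij})\ge\tfrac12\sum_{i\notin I}\tilde\psi(v_i\alpha_j)-Cu_j^2|\beta'|^2\ge N^{0.59}+c\varepsilon^2\alpha_j^2.$$
In the last inequality we used (3) when $|\alpha_j|\le ce^{5K}$. Deleting $I$ reduces the sum in (3) by only $\tilde O(q/N)\min(\alpha_j^2,N)$. For larger $|\alpha_j|$, the $\varepsilon^2$ term suffices. The same estimate holds for rows in $I$.

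The bound (11) now factorizes. Each coordinate in $I$ or $J$ contributes at most $e^{-N^{0.58}}$. Each other coordinate contributes
$$(2\pi)^{-1/2}\int_{-2L}^{2L}e^{-x^2/2+\tilde O(N^{-1/2})|x|^3}dx\le1+\tilde O(N^{-1/2}).$$
Summing over $I$ and $J$ gives $\sum_{q\ge1}N^{Cq}\exp(\tilde O(\sqrt N)-qN^{0.58})=o(1)$. This proves (10). □

## 3 Proof of Theorem 2

Let $\rho$ be the density of an entry of $X^\varepsilon$. It is regular. Indeed, choose $\Delta$ as the difference of two independent copies of $\sqrt{1-\varepsilon^2}\xi$, conditioned on the copies being bounded and separated by a constant. Under any tilt $|y|\le c$, the characteristic function $\chi$ of this variable satisfies $1-|\chi(t)|^2\ge c\,\mathbb E(1-\cos\Delta t)$. The Gaussian component supplies the factor $e^{-c\varepsilon^2t^2}$. If $\xi$ has a density, the Riemann–Lebesgue lemma shows that $\rho$ is of type I.

If the density of $\xi$ has bounded variation, translation and dilation estimates give $d_{TV}(X,X^\varepsilon)=O(N^2\varepsilon)$. This proves the last assertion of the theorem.

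**Step 1: regularization.** Write $p=(u,v)$ and $\mathsf M_Xp=(X^Tv,-Xu)$. The operator $\mathsf M_X$ is skew-symmetric. Take an independent $h\sim\mathsf N(0,k^{-4}I_N)$, and let $p_k$ be the unique solution of
$$h\in\mathcal T(p)+p/k+\mathsf M_Xp.$$
If (2) has a solution $p$, monotonicity gives $|p_k-p|\le|kh-p|$. As $k\to\infty$ with $N$ fixed, every finite limit point of $p_k$ solves (2). So, for matrices with a density, the regularized output converges almost surely to $\mathrm{Sol}(X)$ in the one-point compactification.

Delocalization and nonresonance are open conditions. Both total variation and contiguity are expressed through the quantities $\sup_{\mathcal B}[P(\mathcal B)-lQ(\mathcal B)]$, $l\in\mathbb N$, which are lower semicontinuous under weak convergence. By choosing $k=k(N)$ large enough, it therefore suffices to prove the theorem for the regularized output.

**Step 2: a density formula.** Let $\mathsf P=((1+1/k)\mathrm{Id}+\mathcal T)^{-1}$, a Lipschitz map. The regularized equation says that $p=\mathsf P(z)$, where
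$$\Theta_X(z):=z-\mathsf P(z)+\mathsf M_X\mathsf P(z)=h.$$
The map $\Theta_X$ is a Lipschitz bijection of $\mathbb R^N$.

For almost every $z$, the derivative $D=D\mathsf P(z)$ exists and satisfies $\langle Dx,(I-D)x\rangle\ge|Dx|^2/k$. If $(I-D+\mathsf M_XD)x=0$, pairing with $Dx$ gives $Dx=0$, and then $x=0$. Hence the determinant below never vanishes, and
$$\Psi_z(X)=|\det(I-D+\mathsf M_XD)|$$
is a positive polynomial in $X$. It is admissible because $\mathsf M_R$ has rank two when $R$ has rank one.

When $\mathsf P(z)=(u,v)$ has $u,v\ne0$, let $Y$ be the projection of $X$ onto the space $V$ associated with $\bar u,\bar v$. Both $\Theta_X(z)$ and the output are functions of $(z,Y)$.

Let $P_\rho$ be the law of $(z,Y)$ when the entries have density $\rho$. It is a complex measure if $\rho$ is complex. By the area formula, on the set $u,v\ne0$ it has density $\varphi_h(\Theta_Y(z))\mathcal K_\rho$. Here $\varphi_h$ is the density of $h$, and $\mathcal K_\rho$ is formed with $\Psi_z$. Thus
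$$dP_\rho/dP_\varphi=\mathcal K_\rho/\mathcal K_\varphi.$$
Below, $\mathbb E$ refers to Gaussian entries, and $\mathcal D$ is the event of delocalization.

**Step 3: moments of the ratio.** For any real $s$, there is a type I probability density with $\kappa_3=s$. One example is the sum of a two-point variable and an independent Gaussian, each of variance $\frac12$. This law gives $\mathcal D$ probability at most one, so Proposition 4 yields $(c-o(1))\mathbb E[1_{\mathcal D}\mathcal Z(s)]\le1+o(1)$. Since $\mathcal Z$ is convex,

$$\mathbb E[1_{\mathcal D}\mathcal Z(s)]\le C\quad\text{uniformly for bounded }s.\tag{12}$$

**Step 4: no mass escapes.** We show that

$$\mathbb E[1_{\mathcal D}F(\kappa)]\to1\quad\text{locally uniformly on }\mathbb C^2.\tag{13}$$

Choose functions $p_3,p_4$, each a real polynomial times $e^{-x^2/2}$, with $\int x^jp_l\varphi=1_{j=l}$ for $0\le j\le4$. Put
$$\rho_\kappa=(1+\kappa_3p_3+\kappa_4p_4)\varphi.$$
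Its third and fourth cumulants are $\kappa_3$ and $\kappa_4$. Its Laplace transform at $y+\mathrm it$ differs from the Gaussian one by $O(|\kappa|(|y|^3+|t|^3)e^{-t^2/5})$ for bounded $y$. The first two derivatives of the transform are $O(e^{-t^2/5})$. Thus $\rho_\kappa$ is regular of type I on a fixed small complex polydisc.

The function $h_N(\kappa)=P_{\rho_\kappa}(\mathcal D)$ is a polynomial in $\kappa$. By Proposition 4 and (12), on that polydisc it is uniformly bounded and equals $\mathbb E[1_{\mathcal D}F(\kappa)]+o(1)$. On the other hand,
$$1-h_N(\kappa)=\mathbb E\Big[1_{\mathcal D^c}\prod_e\big(1+\kappa_3p_3(X_e)+\kappa_4p_4(X_e)\big)\Big].$$
This is at most $CP_\varphi(\mathcal D^c)$ in modulus when $|\kappa_3|,|\kappa_4|\le N^{-2}$. By Cauchy's estimate, its Taylor coefficients of order $j$ are at most $CN^{2j}P_\varphi(\mathcal D^c)$. They tend to zero because $\mathcal D$ is overwhelming.

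Hence $h_N\to1$ on a smaller fixed polydisc. The entire functions in (13) are locally uniformly bounded, by Proposition 4(i) and (12). Vitali's theorem now gives (13).

**Step 5: conclusion.** Return to the entry density $\rho$ of $X^\varepsilon$. Its cumulants tend to the cumulants $\kappa$ of $\xi$. By Cauchy's estimate and (12), replacing them by $\kappa$ changes $1_{\mathcal D}F$ by $o(1)$ in $L^1$.

Let $\mathcal D'=\mathcal D$ if $\xi$ has a density. Otherwise, intersect $\mathcal D$ with the event of nonresonance. In both cases $P_\varphi(\mathcal D')\to1$.

Since $\mathcal Z(s)^2\le\mathcal Z(2s)$, the variables $1_{\mathcal D}F(\kappa)$ are bounded in $L^2(P_\varphi)$. Proposition 4 and (13) therefore give $P_\rho(\mathcal D')\to1$, and

$$\big\|P_\rho-1_{\mathcal D}F(\kappa)P_\varphi\big\|_{TV}\to0.\tag{14}$$

The $L^2$ bound shows that events negligible under $P_\varphi$ are negligible under $P_\rho$. The converse follows from (12) and $F(\kappa)\ge c\mathcal Z(\kappa_3)\ge c/\mathcal Z(-\kappa_3)$.

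Finally, fix a real $\kappa_3$, and consider the positive measure
$$1_{\mathcal D}\,\pi_E(\kappa_3)e^{\kappa_3S_E+\kappa_3^2U_E}\,dP_\varphi$$
on triples $(z,Y,E)$. By (13) with $\kappa_4=0,\pm1$, both its mass and its integral of $\cosh T_E$ tend to one. Its integral of $T_E^2$ thus tends to zero. As $T_E$ is bounded,
$$\mathbb E\big[1_{\mathcal D}|F(\kappa_3,\kappa_4)-F(\kappa_3,0)|\big]\to0.$$
So (14) holds with $F(\kappa_3,0)$, which depends on $\xi$ only through its third moment. □

## 4 Proof of Theorem 1

The LASSO is (2) with $X=\sqrt mA$, $u=\hat x-x_0$, $v=-r/\sqrt m$, and
$$f(u)=\lambda\|x_0+u\|_1,\qquad g(v)=\tfrac m2|v|^2+\sqrt m\langle v,w\rangle.$$
The output $O(A)$ is equivalent to $\mathrm{Sol}(X)$. It is unique for almost every matrix [Tib13].

For $J\subset[n]$, let $\Pi_J$ be the projection onto $\{z:|A_j^Tz|\le\lambda\text{ for }j\notin J\}$, and put $y^J=y-A_Jx_{0,J}$. By duality, the LASSO with $u_J$ frozen at $\omega$ has residual $\Pi_J(y^J-A_J\omega)$. This equals $r$ when $\omega=u_J$. Its value $r^J$ at $\omega=0$ is independent of $A_J$. We abbreviate $\{j\}$ to $j$.

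**Lemma 7.** *Let $A=G$.*

*(i) With overwhelming probability, the solution is delocalized for a fixed $B$, the norms $|u|$ and $|r|$ are of order $\sqrt n$, $\|u\|_\infty\le C\log n$, and for some $c_0>0$,*
$$\#\{j:|G_j^Tr|\ge\lambda-c_0\}\le(1-c_0)m.\tag{15}$$

*(ii) With probability tending to one, the solution is nonresonant, and for every $j$ either $|\hat x_j|>n^{-2}$ or $|G_j^Tr|<\lambda-n^{-2}$.*

*Proof.* (i) By Theorem 3, with probability tending to one, (15) holds with $2c_0$ in place of $c_0$, and $\operatorname{dist}(r,\mathbb Rw)\ge c\sqrt n$. We first make these estimates overwhelming.

We have $\|G\|_{op}\le C$ with overwhelming probability. A net argument bounds the probability that $\|G\|_{op}\le C$ and $\sigma_{\min}(G_J)\le\epsilon$ by $C^m\epsilon^{m-|J|}$. A union bound with $\epsilon$ small gives, overwhelmingly,

$$\sigma_{\min}(G_J)\ge c\quad\text{for all }|J|\le(1-c_0/2)m.\tag{16}$$

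On these events $\|\hat x\|_1\le Cn$, $|r|\le|y|\le C\sqrt n$ and $|G\hat x|\le C\sqrt n$. Split $\hat x$ into its $\lfloor\min(m,n)/2\rfloor$ largest coordinates and the rest, as in the Kashin-type argument of [Ngu17]. The $\ell_1$ bound controls the rest, and (16) controls the largest coordinates. Thus $|u|\le C\sqrt n$.

For two matrices $G,G'$, monotonicity of the subgradient gives
$$|r-r'|^2\le\|G-G'\|_{op}(|r||u'|+|r'||u|).$$
Fix a small $\epsilon>0$. By Gaussian isoperimetry, $G$ is overwhelmingly within Frobenius distance $\epsilon$ of a matrix $G'$ with all the preceding properties. Then $r$ and $G^Tr$ are within $C\sqrt{\epsilon n}$ of $r'$ and $G'^Tr'$. Hence (15) and $\operatorname{dist}(r,\mathbb Rw)\ge c\sqrt n$ are overwhelming. Since $Gu=w-r$, so is $|u|\ge c\sqrt n$.

Now let $|J|=k\le c_2n$ and $u_J\ne0$. Put $d=u_J/|u_J|$ and
$$r(s)=\Pi_J(y^J-sG_Jd),\qquad\phi(s)=-\langle G_Jd,r(s)\rangle.$$
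Firm nonexpansiveness of $\Pi_J$ gives $(\phi(s)-\phi(s'))(s-s')\ge|r(s)-r(s')|^2$. In particular $\phi$ is nondecreasing.

Take $s=|u_J|$ and $s'=s-\min(s,c_1\sqrt n)$, so that $|r(s)-r(s')|\le Cc_1\sqrt n$. Both corresponding minimizers are supported in the union of $J$, the set in (15), and at most $Cc_1^2n/c_0^2$ further indices. For small $c_1$ and $c_2$, (16) gives $|r(s)-r(s')|\ge c(s-s')$. Therefore

$$c\min(|u_J|,c_1\sqrt n)\le\phi(s)-\phi(0)\le\lambda\sqrt k+|G_J^Tr^J|.\tag{17}$$

Given $r^J$, the vector $G_J^Tr^J$ is Gaussian, and $|r^J|\le|y^J|\le C\sqrt n$ on our events. A union bound shows that, overwhelmingly, the right side of (17) is at most $C(k\log(en/k)+\log^2n)^{1/2}$ for all such $J$. For small $c_2$, this bounds $|u_J|$ itself. So, for $k\le c_2n$, the $k$-th largest value of $u_j^2$ is at most $C(\log(en/k)+k^{-1}\log^2n)$. It follows that $\|u\|_\infty\le C\log n$ and $\|u\|_4^4\le Cn$.

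If the law of a vector $x$ is invariant under the orthogonal maps fixing a unit vector $d$, we can write

$$x=ag+bd,\qquad a=\operatorname{dist}(x,\mathbb Rd)/|Q_dg|,\qquad|b|\le|x|+a|g|,\tag{18}$$

with $g$ standard normal. This applies to $r$ with $d=w/|w|$. It gives $\|r\|_\infty\le C(\|w\|_\infty+\log n)$ and $\|r\|_4^4\le Cm$ overwhelmingly. Finally, $Gu=w-r$ and $\|G^Tr\|_\infty\le\lambda$. This proves delocalization.

(ii) Let $x\in\mathbb R^k$, $cn\le k\le Cn$, be as in (18). We claim that, for small $c'$, the following event has probability at most $4^{-n}$:
$$\operatorname{dist}(x,\mathbb Rd)\ge c\sqrt n,\quad|x|\le C\sqrt n,\quad\sum_i(1-\cos\theta x_i)\le c'n\min(\theta^2,1)\ \text{ for some }\theta\in[n^{-1},e^{\sqrt n}].$$
Outside probability $8^{-n}$, this event forces $c\le a\le C$ and $|g|,|b|\le C\sqrt n$. Round $(a,b,\theta)$ to a grid of mesh $e^{-2\sqrt n}$, which has $e^{O(\sqrt n)}$ points. At a grid point the coordinates $ag_i+bd_i$ are independent. Each satisfies $1-\cos\theta(ag_i+bd_i)\le Cc'\min(\theta^2,1)$ with probability at most $C\sqrt{c'}$. The event requires at least half of them to do so, which has probability at most $2^k(C\sqrt{c'})^{k/2}$. The claim follows.

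The claim applies directly to $r$. To treat $u$, let $S$ and $s$ be the support and the signs of $\hat x$. Then
$$u_S=(G_S^TG_S)^{-1}\big(G_S^T(w+G_{S^c}x_{0,S^c})-\lambda s\big).$$
For fixed $(S,s)$, the law of the right side is invariant under the orthogonal maps fixing $s$.

By Theorem 3, with probability tending to one, there are two separated intervals that each contain $cn$ of the values $u_j$ with $\hat x_j>0$. Hence $|S|\ge cn$ and $\operatorname{dist}(u_S,\mathbb Rs)\ge c\sqrt n$. A union bound over the $3^n$ pairs $(S,s)$ completes the proof of nonresonance.

For the last assertion, put $b_j=G_j^T\Pi_j(y)$. Since $r=\Pi_j(y-\hat x_jG_j)$, we have $|G_j^Tr-b_j|\le|\hat x_j||G_j|^2$. If the assertion fails at $j$ and $|G_j|\le2$, then $\big||b_j|-\lambda\big|\le5n^{-2}$.

By (i), we may assume that $|r^j|\ge c\sqrt n$. Condition on the other columns. On the ball $|G_j|\le2$, the function $b_j=G_j^T\Pi_j(y^j+x_{0,j}G_j)$ increases along the direction of $r^j$ at rate at least $|r^j|-4|x_{0,j}|$. This rate is at least $c\sqrt n/2$, because $\|x_0\|_\infty=o(\sqrt n)$. The component of $G_j$ in that direction has density at most $\sqrt m$. The failure probability is thus $O(n^{-2})$, and we sum over $j$. □

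Theorem 2 now applies to $\tilde A=X^\varepsilon/\sqrt m$. It remains to remove the smoothing.

**Lemma 8.** *With probability tending to one, the minimizer for $A$ is unique, $\operatorname{sign}\hat x(A)=\operatorname{sign}\hat x(\tilde A)$, and $|O(A)-O(\tilde A)|\le n^C\varepsilon$.*

*Proof.* By contiguity, the conclusions of Lemma 7 hold for $\tilde A$ with probability tending to one. We may also assume that $\|\tilde A\|_{op}\le C$ and $\|A-\tilde A\|_{op}\le C\varepsilon$. Let $S,s,r,r^j$ refer to $\tilde A$, and put
$$S_j=\{l\ne j:|\tilde A_l^Tr^j|\ge\lambda-c_0/2\}.$$
This set is independent of $\tilde A_j$. Since $|r-r^j|\le C\log n$, (15) gives $|S_j|\le(1-c_0/2)m$. For the same reason, $S\setminus\{j\}\subset S_j\cup J$ for some set $J\not\ni j$ of size at most $C\log^2n$.

For each fixed $J$, condition on the columns other than $j$, with $S_j$ satisfying this size bound. The Hanson–Wright inequality [RV13] shows that $\tilde A_j$ is at distance at least $c$ from the span of the columns in $S_j\cup J$, except with probability $2e^{-cn}$. After a union bound over $j$ and $J$, each column of $\tilde A_S$ is at distance at least $c$ from the span of the others. Hence $\sigma_{\min}(\tilde A_S)\ge c/\sqrt n$.

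The vector supported on $S$ and given there by $(A_S^TA_S)^{-1}(A_S^T(Ax_0+w)-\lambda s)$ is therefore within $n^C\varepsilon$ of $\hat x(\tilde A)$. By the margins in Lemma 7(ii), it has signs $s$ and satisfies the optimality conditions for $A$, strictly outside $S$. As $A_S$ is injective, it is the unique minimizer. □

*Proof of Theorem 1.* Parts (a) and (b) follow from Theorem 2 and Lemma 8, with $c_*=a_0/2$. For (c), couple $O(\tilde A)$ and $O(\tilde A')$ maximally. Then sample the two unsmoothed matrices from their conditional laws, and apply Lemma 8. The total variation statement in (c) is part of Theorem 2.

For (d), let $J_0=\{j:x_{0,j}=0,\ |A_j^Tr|<\lambda\}$. Deleting these columns changes neither $y$ nor $r$. Consequently, given $(J_0,r)$, the variables $A_j^Tr$, $j\in J_0$, are independent. Each has the law of $\sum_ir_i\xi_i/\sqrt m$ conditioned on $(-\lambda,\lambda)$, where the $\xi_i$ are independent copies of $\xi$.

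By Theorem 3, Lemma 7 and contiguity, $|J_0|/n$ tends to a positive constant, $|r|^2/m\to\gamma^2\tau^2$, $\|r\|_4^4=O(m)$, and $m^{-1}\sum_ir_i^3\to\gamma^3\mathbb EW^3$, all in probability. Choose a smooth odd function $\chi$ supported in $(-\lambda,\lambda)$ with $\mathbb E\chi'''(\gamma\tau Z)\ne0$. Replacing the $\xi_i$ by Gaussians one at a time gives
$$\mathbb E\Big[\chi\Big(\sum_i\frac{r_i\xi_i}{\sqrt m}\Big)\,\Big|\,r\Big]=\frac{\gamma^3\,\mathbb EW^3\,\mathbb E\chi'''(\gamma\tau Z)\,\mathbb E\xi^3+o(1)}{6\sqrt m}.$$
Thus $n^{-1/2}\sum_{j\in J_0}\chi(A_j^Tr)$, which is a function of $O(A)$, has a normal limit. Its variance does not depend on $\xi$, and its mean is a fixed nonzero multiple of $\mathbb E\xi^3$. This proves (d). □

## 5 Discussion

Convexity enters through the Jacobian, which has constant sign and is therefore an admissible polynomial. The analytic continuation in Section 3 is what allows the hypotheses to concern only the Gaussian solution. Delocalization for other matrices then becomes a conclusion. For instance, Lemma 7 and Theorem 1(b) give $\|\hat x-x_0\|_\infty\le C\log n$ with probability tending to one, for every $\lambda,\delta>0$. The lack of such a bound is the reason why [Ngu17] passes through the elastic net.

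Theorem 2 also covers non-separable penalties. Keep the setting of Theorem 1 with $\delta>1$, and replace $\lambda\|\cdot\|_1$ by any finite convex function whose subgradients have $\ell_\infty$ norm at most $\lambda$. Examples are the group LASSO, the fused LASSO, and SLOPE with bounded weights. For entry laws with densities of bounded variation, the contiguity statement in (b) and the total variation statement in (c) still hold.

To check the hypothesis, note that overwhelmingly $\sigma_{\min}(G)\ge c$ and $|r|\ge\operatorname{dist}(w,\operatorname{range}G)\ge c\sqrt n$. A positive fraction of the coordinates of $G^Tw$ exceed $\lambda+1$, so $\|G^T(w-Gu)\|_\infty\le\lambda$ forces $|u|\ge c\sqrt n$. Comparison with the cost at $u=0$ bounds $|u|$, $|r|$ and $|r^J|$ by $C\sqrt n$. Strong convexity gives $c|u_J|\le\lambda\sqrt{|J|}+|G_J^Tr^J|$. This replaces (17), and the rest of the proof of Lemma 7(i) is unchanged.

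We have not obtained rates of convergence. We also assume sub-Gaussian entries and a bound on $\|w\|_\infty$, so Theorem 1 does not contain the cost theorem of [Ngu17], which needs only slightly more than four moments of the entries. Whether contiguity holds under that moment condition is left open.
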